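# Order Scheduling with Short Setup Times: An Asymptotically Tight Lower Bound under Small-Set Expansion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A single machine processes jobs that consist of operations from several families, and every change of family takes a setup. The objective is the total weighted completion time. Mäcker, Meyer auf der Heide and Pukrop approximate this problem by solving a relaxation with one setup per family and transforming its solution. They ask whether the transformation can be improved or avoided.

We prove lower bounds on instances where the relaxation is solved by sorting. Let $\sigma$ be the sum of the families' setup times divided by the optimal weighted mean completion time without setups. A simple algorithm has approximation factor $1+\sqrt{2\sigma}+\sigma$. Assuming the Small-Set Expansion Hypothesis, we show that the factor $1+(1-\varepsilon)\sqrt{2\sigma}$ is NP-hard to achieve for every $\varepsilon>0$ and all sufficiently small $\sigma$. Assuming only $\mathrm P\ne\mathrm{NP}$, we rule out an approximation scheme for every fixed positive bound on $\sigma$. In both lower bounds the number of families is part of the input.

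## 1 Introduction

A customer order often asks for several products and can be shipped only when all of them are ready. If one machine makes all products and needs a setup to change between them, two goals conflict. Finishing the orders one by one takes many setups. Long runs of one product save setups, but they put work for late orders in front of urgent ones.

Mäcker, Meyer auf der Heide and Pukrop [10] separate the choice of a job order from this conflict. They first solve the *one-time setup problem*, in which a family stays available once it has been set up. Their algorithm Transform then forms batches and loses a factor of at most $1+\sqrt2$. They also prove a conditional lower bound of $2-\varepsilon$.

That lower bound concerns only the first step. All processing times in its instances are zero, so repeating a setup is never useful and the relaxation is exact. It leaves open whether an optimal one-time schedule can be turned efficiently into a nearly optimal schedule for the original problem. An example with a gap between the two optima does not settle this, because a transformation is judged against the optimum of the original problem.

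### 1.1 Contribution & Results

We consider *complete* instances, in which every job has an operation in every family. Their one-time setup problem is solved by sorting (Section 2). A lower bound for complete instances therefore applies to every polynomial-time transformation, and also to algorithms that do not use the relaxation.

We measure setups by their *share* $\sigma$, the ratio described in the abstract. The analysis of Transform in [10], with a suitably tuned pull factor, gives the factor $1+2\sqrt{2\sigma}+O(\sigma)$ as $\sigma\to0$. In Section 4 we halve the leading error term by standard means and obtain $1+\sqrt{2\sigma}+\sigma$.

Our main result, in Section 5, is that this term cannot be reduced further if the Small-Set Expansion Hypothesis holds. Setups always increase the optimum by a fraction between $0$ and $\sqrt{2\sigma}+\sigma$. Under the hypothesis, for every $\varepsilon>0$ and all small $\sigma$, it is NP-hard to tell whether this fraction is at most $\varepsilon\sqrt{2\sigma}$ or at least $(1-\varepsilon)\sqrt{2\sigma}$. This holds for complete instances with unit weights and equal setup times. Under the hypothesis and $\mathrm P\neq\mathrm{NP}$, the best possible factor is thus
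$$1+(1\pm o(1))\sqrt{2\sigma}\qquad(\sigma\to0).$$

In Section 6 we drop the hypothesis. For every fixed $\sigma>0$, complete instances of share at most $\sigma$ have no polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$.

Both reductions use an unbounded number of families. Neither raises the bound $2-\varepsilon$ for unrestricted instances.

## 2 Model

We use the model $1|s_f,\,assembly|\sum w_jC_j$ of [8, 10]. A job $j$ is a set of operations and has a weight $w(j)\ge0$. An operation $o$ has a length $p(o)\ge0$ and belongs to one of $K$ families. The length $p(j)$ of a job is the total length of its operations, and its *ratio* is $w(j)/p(j)$.

A schedule is a sequence of all operations. A *batch* is a maximal run of operations of one family $f$, and it is preceded by a setup of length $s(f)\ge0$. A job completes with its last operation. The *cost* of a schedule is $\sum_jw(j)C_j$, and $C^{\mathrm{Opt}}$ is the minimum cost. In the one-time setup problem, each family needs a single setup, at any time before its first operation.

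Let $S=\sum_fs(f)$ and $W=\sum_jw(j)$. Sort the jobs by non-increasing ratio, with jobs of length zero first. This is the *WSPT order*. Let $c_j$ be the total length of the jobs up to and including $j$ in this order, and put $C^0=\sum_jw(j)c_j$. We assume $S,C^0>0$. The *share* of an instance is
$$\frac{SW}{C^0}.$$
An instance is *complete* if every job has exactly one operation, possibly of length zero, in every family.

**Lemma 1.** *Every instance satisfies $C^{\mathrm{Opt}}\ge C^0$. For a complete instance, $C^{\mathrm{Opt}}\ge C^0+SW$. Moreover, its one-time setup problem has optimum $C^0+SW$, attained by performing all setups and then all jobs in WSPT order.*

*Proof.* In a schedule for either problem, order the jobs by their last operations. Each job waits for all of its own work and for all work of the preceding jobs. By Smith's rule [15], this contributes at least $C^0$. In a complete instance, each job also waits for a setup of every family. The stated one-time schedule has no further cost. ∎

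## 3 Related Work

Gerodimos et al. [8] studied multi-operation jobs with setups and solved a special case of our problem. Ng, Cheng and Yuan [11] proved strong NP-hardness for unit weights; see also Erel and Ghosh [7]. Closest to our setting, Cheng, Ng and Yuan [5] proved strong NP-hardness with equal setup times and no missing operations. These results concern exact optimization. We know of no earlier constant-factor inapproximability result for complete instances.

The approximation factors in [10] are $1+\sqrt2$ for constant $K$ and $2(1+\sqrt2)$ in general. The lower bound there is inherited from scheduling with precedence constraints, through results of Woeginger [16] and of Bansal and Khot [4].

Raghavendra and Steurer [13] introduced the Small-Set Expansion Hypothesis and showed that it implies the Unique Games Conjecture. A proof of the latter has been announced [12]. We know of no converse implication, so the hypothesis remains an assumption here. We use the main theorem of Raghavendra, Steurer and Tulsiani [14], who applied it to an ordering problem, Minimum Linear Arrangement. Section 6 starts from the three-terminal cut problem of Dahlhaus et al. [6].

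The ingredients of Section 4 are classical. The square-root trade-off is that of the economic order quantity [9], and batching a fixed sequence by a shortest path computation is treated by Albers and Brucker [1]. Random offsets are a standard device, in the spirit of Baker's shifting technique [3].

## 4 Approximation for Short Setups

This section provides the upper bound that we match afterwards.

First consider Transform with pull factor $\beta\ge\sqrt2$. Summing the per-family estimate in the proof of [10, Theorem 1] shows that a one-time schedule of cost $C$ becomes a schedule of cost at most $(1+2/\beta)C+\beta SW$. For share $\sigma\le1$, take $C=(1+\sigma)C^0$ and $\beta=\sqrt{2/\sigma}$. This gives the factor $1+2\sqrt{2\sigma}+O(\sigma)$.

To improve it, cut the WSPT order into consecutive *rounds* $R_1,R_2,\dots$ and process each round family by family. The cost is at most
$$\sum_i\bigl(S+p(R_i)\bigr)\cdot w(R_i\cup R_{i+1}\cup\cdots).\tag{1}$$
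Our algorithm chooses the cuts that minimize (1). This is a shortest path problem on the positions of the WSPT order.

**Theorem 1.** *On instances of share at most $\sigma$, the algorithm runs in polynomial time and has cost at most $(1+\sqrt{2\sigma}+\sigma)C^0$. Its approximation factor is at most $1+\sqrt{2\sigma}+\sigma$, and at most $1+\sqrt{2\sigma}$ if the instance is complete.*

*Proof.* Fix $b>0$ and draw $\theta$ uniformly from $[0,b)$. Put job $j$ into round $k_j=\lfloor(c_j+\theta)/b\rfloor$, counting from zero, and discard empty rounds. Then $\mathbb E\,k_j=c_j/b$. The coefficient of $w(j)$ in (1) is at most $(k_j+1)(S+b)-\theta$. The expectation of (1) is therefore at most
$$C^0+SW+\frac{SC^0}{b}+\frac{Wb}{2}.$$
For $b=\sqrt{2SC^0/W}$, the last two terms sum to $\sqrt{2SWC^0}\le\sqrt{2\sigma}\,C^0$. The best cuts are no worse than random ones, and Lemma 1 gives the factors. ∎

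## 5 A Matching Lower Bound

We construct instances in which the work of each family comes from many independently chosen neighborhoods in copies of a graph.

If the graph splits into small parts with few edges between them, the jobs can be ordered so that the work of a family arrives in short bursts. One batch per burst is then cheap. If small sets expand, no job order can keep a typical neighborhood together. The work of a typical family is then spread almost evenly, which forces the trade-off of Theorem 1.

### 5.1 The Graph Problem

We view a weighted graph as a symmetric probability distribution on arcs $(v,u)\in V\times V$. Let $\mu$ be its marginal, and discard vertices of measure zero. Let $P(v,u)$ be the probability of $u$ given $v$. For $x:V\to[0,1]$, write $(Px)(v)=\sum_uP(v,u)x(u)$. Expectations of functions on $V$ refer to $\mu$, so $\mathbb E\,Px=\mathbb E\,x$. For $X\subseteq V$, let $e(X)$ be the probability that both ends of an arc lie in $X$.

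The *Small-Set Expansion Hypothesis* (SSEH) [13] states the following. For every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish regular graphs in which some set of measure $\delta$ has $e(X)\ge(1-\eta)\delta$ from those in which every such set has $e(X)\le\eta\delta$.

Let $\Gamma_\rho(y)$ be the probability that two standard Gaussians with correlation $\rho$ both lie below their $y$-quantile.

**Theorem 2** (Raghavendra, Steurer and Tulsiani [14]). *Assume SSEH and fix a sufficiently small $\alpha>0$. For every integer $q\ge2$ and every $\gamma>0$, it is NP-hard to distinguish the following cases for a weighted graph.*

- *$V$ has a partition into $q$ sets $X$, each with $\mu(X)=1/q$ and $e(X)\ge(1-2\alpha)/q$.*
- *Every $X\subseteq V$ has $e(X)\le\Gamma_{1-\alpha/2}(\mu(X))+\gamma$.*

We have weakened their expansion bound $\alpha+o(\alpha)$, which does not depend on $q$, to $2\alpha$. We also use the standard consequence $\Gamma_\rho(y)\le y^{2/(1+\rho)}$ of Gaussian hypercontractivity. A routine thresholding argument gives the form we need.

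**Lemma 2.** *Assume SSEH. For every $\eta\in(0,1)$ and every sufficiently large integer $q$, it is NP-hard to distinguish the following cases. The graph may be taken to be the uniform distribution on an explicitly listed multiset $A$ of arcs.*

- **Yes:** *$V$ has a partition into $q$ possibly empty parts of measure at most $2/q$, and at most an $\eta$-fraction of the arcs join different parts.*
- **No:** *$\sum_i\mathbb E(Px_i)^2\le\eta$ for every finite collection of functions $x_i:V\to[0,1]$ with $\sum_ix_i\le1$ and $\mathbb E\,x_i\le2/q$.*

*Proof.* Fix a sufficiently small $\alpha\le\eta/4$ and define $c\in(0,1)$ by $1+c=2/(2-\alpha/2)$. Put $\tau=\eta/8$ and choose $h\in(0,1)$ with $(2/\tau)^{1+c}h^c\le\tau$. For $q\ge4/h$, apply Theorem 2 with $\gamma=\min\{\tau h/12,\,1/q\}$.

Round the arc probabilities symmetrically to obtain a multiset of polynomial size, changing the distribution by at most $\gamma$ in total variation. The first case of Theorem 2 then gives the Yes case. In the second case, the rounded graph satisfies
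$$e(X)\le\mu(X)^{1+c}+4\gamma\qquad\text{for all }X\subseteq V.$$

Consider $x:V\to[0,1]$ with $\mathbb E\,x\le h$. Let $X=\{x\ge\tau\}$ and $Y=\{Px\ge2\tau\}$. Markov's inequality gives $\mu(X\cup Y)\le2\,\mathbb E\,x/\tau$. Since $Px\le\tau+P\mathbf 1_X$, we have $Px\le2P\mathbf 1_X$ on $Y$. Hence
$$\mathbb E(Px)^2\le2\tau\,\mathbb E\,x+2e(X\cup Y)\le4\tau\,\mathbb E\,x+8\gamma.$$

Now take a collection as in the No case. Each function has mean at most $h/2$, and the means sum to at most $1$. Greedily add the functions up in at most $3/h$ groups, each of mean at most $h$. This cannot decrease $\sum_i\mathbb E(Px_i)^2$. That sum is therefore at most $4\tau+24\gamma/h\le\eta$. ∎

### 5.2 The Construction

**Parameters.** Fix an integer $T\ge3$ and a number $\zeta\le1/2$ whose reciprocal is a positive integer. Put $\eta=\zeta^4$. Let $q$ be a multiple of $2/\zeta^2$ that is large enough for Lemma 2. For an integer $N>T$, define
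$$\ell=\frac TN,\qquad\Delta=\frac{2\ell}q,\qquad b=\frac\Delta\zeta,\qquad S=\frac{b^2}2,\qquad k=\frac{\zeta T}b=\frac{\zeta^2Nq}2.$$
All these numbers are independent of the graph, and $k\ge N$ is an integer. The notation $o(\cdot)$ refers to $N\to\infty$ with $T,\zeta,q$ fixed. It is uniform over all graphs and schedules.

**Families.** There is one family $f$ for every sequence of $k$ elements of $\{1,\dots,N\}\times A$. Thus $K=(N|A|)^k$. Every setup time is $S/K$.

Keeping only the first vertex of each arc gives the $k$ *centers* $(i_1,v_1),\dots,(i_k,v_k)$ of $f$. For a uniformly random family, all $i_a$ and $v_a$ are independent, with $i_a$ uniform and $v_a\sim\mu$.

**Jobs.** There is one job *type* for each $(i,u)\in\{1,\dots,N\}\times V$. Its total work in family $f$ is
$$\frac1K\cdot\frac Tk\sum_{a:\,i_a=i}P(v_a,u).\tag{2}$$
Each family then has total work $T/K$, and type $(i,u)$ has total length $\ell\mu(u)$. Give this type the ratio $r_i=(1-\ell)^i$.

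Divide every type into identical jobs of a common weight $w_0$. Each job has one operation per family and receives an equal part of (2). Choose $1/w_0$ to be a constant multiple of $|A|$ such that all numbers $r_i\ell\mu(u)/w_0$ are integers and all job lengths $w_0/r_i$ are at most $\Delta$.

The instance is complete and has polynomial size. Scaling all weights to $1$ changes neither the share nor approximation factors, so we keep the weight $w_0$ in the analysis.

Lay out the jobs on $[0,T)$ in WSPT order, and let $\omega^*(t)$ be the ratio of the job at $t$. Then $\omega^*(t)$ converges uniformly to $e^{-t}$. We have $W\le1$. The midpoint of each job lies at most $\Delta/2$ before its end, so
$$0\le C^0-\int_0^Tt\,\omega^*(t)\,dt\le\Delta/2.\tag{3}$$
Consequently,
$$W=1-e^{-T}+o(1),\qquad C^0=1-(T+1)e^{-T}+o(1).\tag{4}$$

### 5.3 Analysis

**Lemma 3.** *In the Yes case, $C^{\mathrm{Opt}}\le C^0+3\zeta Tb$.*

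*Proof.* For each $i$ and each part $X$ of the partition, the jobs of types $(i,u)$ with $u\in X$ form a *cluster*. There are $Nq$ clusters, each of length and weight at most $\Delta$. List them by non-decreasing $i$. This gives a WSPT order.

Create one round per cluster. A family is *open* in the rounds of the clusters containing its centers. In addition, all families are open in every $(2/\zeta^2)$-th round, starting with the first. Each family is thus open in at most $2k$ rounds. Assign every operation to the last round, no later than that of its job, in which its family is open. Process the rounds in order, each family by family.

The total setup time is at most $2kS=\zeta Tb$. Job $j$ completes by the end of its round. Hence $C_j$ is at most $c_j+\Delta+\zeta Tb$ plus the work of later clusters that has been moved into this round or an earlier one.

If an operation is moved to an earlier round, its cluster contains no center of its family. All its terms in (2) then have $v_a$ and $u$ in different parts. The total moved work is therefore at most $\eta T$.

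Each operation moves by fewer than $2/\zeta^2$ rounds, so it is counted for jobs of total weight at most $2\Delta/\zeta^2=2b/\zeta$. As $W\le1$, the cost is at most
$$C^0+\Delta+\zeta Tb+2\eta Tb/\zeta\le C^0+3\zeta Tb.\qquad∎$$

**Lemma 4.** *In the No case, and for sufficiently large $N$,*
$$C^{\mathrm{Opt}}\ge C^0+\bigl(1-3e^{-T/2}-4\zeta T\bigr)b.$$

*Proof.* Fix any schedule and let $C$ be its cost. Lay out the jobs on $[0,T)$ in the order of their last operations, giving job $j$ a half-open interval of length $p(j)$. Let $\omega(t)\in[0,1]$ be the ratio of the job at $t$, and define
$$\Lambda(t)=\int_t^T\omega,\qquad D=\int_0^Tt\bigl(\omega(t)-\omega^*(t)\bigr)\,dt.$$

*Step 1: Leaving the WSPT order is expensive.* For $y\in[0,1]$, the set $Y=\{\omega>y\}$ has the same measure as the interval $\{\omega^*>y\}=[0,a)$. Let $z_y$ be the common measure of $Y\setminus[0,a)$ and $[0,a)\setminus Y$. Then
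$$\int_Yt\,dt-\int_0^at\,dt=\int_{Y\setminus[0,a)}(t-a)\,dt+\int_{[0,a)\setminus Y}(a-t)\,dt\ge z_y^2.$$
Integrating over $y$ gives $D\ge\int_0^1z_y^2\,dy\ge0$. By Cauchy–Schwarz,
$$\|\omega-\omega^*\|_1=2\int_0^1z_y\,dy\le2\sqrt D.\tag{5}$$

*Step 2: Dividing the cost among the families.* For a batch $B$, let $p(B)$ be its work. Let $t_B$ be the total length of the jobs whose last operation lies in an earlier batch.

Charge every job for all batches up to and including the one with its last operation, together with their setups. This exceeds its completion time by at most $T/K$, the work of one family. Thus
$$C+T/K\ge\sum_B\bigl(S/K+p(B)\bigr)\Lambda(t_B).\tag{6}$$

Let $\Theta_f$ be the set of values $t_B$ over the batches of $f$. It contains $0$ because the instance is complete. Let $\theta_f(t)$ be its largest element that is at most $t$, and put
$$g_f(t)=\int_{\max\{\theta_f(t),\,t-b\}}^{t}\omega.$$
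The lower limit is non-decreasing in $t$, so
$$0\le g_f(t)\le b,\qquad g_f(t')\le g_f(t)+t'-t\quad\text{for }t'\ge t.\tag{7}$$

Let $m_f$ be the measure on $[0,T)$ that, for each operation $o$ of $f$, spreads mass $Kp(o)$ uniformly over the interval of its job. The average of $m_f$ over all families is Lebesgue measure.

Suppose that $o$ lies in a batch $B$ of $f$ and that $t$ lies in the interval of its job. Then $t_B\le\theta_f(t)$, and hence $\Lambda(t_B)\ge\Lambda(t)+g_f(t)$. Insert this into (6), and use $\int_0^T\Lambda=\int_0^Tt\,\omega(t)\,dt$ and (3). With $\mathbb E_f$ denoting the average over families, we get
$$C\ge C^0+D-\frac\Delta2-\frac TK+\mathbb E_f\Bigl[S\sum_{a\in\Theta_f}\Lambda(a)+\int g_f\,dm_f\Bigr].\tag{8}$$

Here $T/K\le TN^{-N}=o(b)$. If $D>b$, the lemma follows at once. We may therefore assume $D\le b$, and (5) gives
$$\int_0^T|\omega(t)-e^{-t}|\,dt=o(1).\tag{9}$$

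*Step 3: The work of a typical family is spread evenly.* Divide $[0,T)$ into $T/\Delta=k/\zeta^2$ consecutive *cells* of length $\Delta$. Let $x_{i,I}(u)$ be the fraction of the length of type $(i,u)$ that lies in cell $I$.

For each $i$, we have $\sum_Ix_{i,I}=1$ and $\mathbb E\,x_{i,I}\le\Delta/\ell=2/q$. The No case gives $\sum_I\mathbb E(Px_{i,I})^2\le\eta$. By (2),
$$m_f(I)=\frac Tk\sum_{a=1}^k(Px_{i_a,I})(v_a).$$
For a random family, the summands are independent and $m_f(I)$ has mean $\Delta$. Hence $\sum_I\operatorname{Var}m_f(I)\le T^2\eta/k$. By Cauchy–Schwarz,
$$\mathbb E_f\sum_I|m_f(I)-\Delta|\le\sqrt{\frac k{\zeta^2}\cdot\frac{T^2\eta}k}=\zeta T.$$

If $I'$ is the cell after $I$, then (7) gives $\Delta\inf_Ig_f\ge\int_{I'}g_f-2\Delta^2$. The integral of $g_f$ over the first cell is at most $\Delta^2$. Therefore
$$\int g_f\,dm_f\ge\sum_Im_f(I)\inf_Ig_f\ge\int_0^Tg_f-2\Delta T-b\sum_I|m_f(I)-\Delta|.$$

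Each value of $g_f$ is an integral over a window of length at most $b$. By (9), replacing $\omega$ with the exponential changes $\int_0^Tg_f$ by $o(b)$. Since the exponential is decreasing and $\Delta=\zeta b$, we obtain
$$\mathbb E_f\int g_f\,dm_f\ge\mathbb E_f\int_0^Te^{-t}\min\{t-\theta_f(t),b\}\,dt-3\zeta Tb-o(b).\tag{10}$$

*Step 4: Evenly spread work is expensive to batch.* The points of $\Theta_f$ divide $[0,T/2)$ into intervals $[a,a')$. For each of them,
$$\int_a^{a'}e^{-t}\bigl(b-\min\{t-a,b\}\bigr)\,dt\le e^{-a}\,\frac{b^2}2=Se^{-a}.$$
For large $N$, (9) gives $\Lambda(a)\ge e^{-a}-2e^{-T}\ge(1-2e^{-T/2})e^{-a}$. Summing over the intervals yields
$$S\sum_{a\in\Theta_f}\Lambda(a)+\int_0^Te^{-t}\min\{t-\theta_f(t),b\}\,dt\ \ge\ (1-2e^{-T/2})\,b\int_0^{T/2}e^{-t}\,dt\ \ge\ (1-3e^{-T/2})\,b.$$
Together with (8) and (10), this shows
$$C\ge C^0+\bigl(1-3e^{-T/2}-3\zeta T-\zeta/2-o(1)\bigr)b,$$
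which implies the lemma. ∎

It remains to choose the parameters.

**Theorem 3.** *Assume SSEH. For every $\varepsilon\in(0,1)$ there is a $\sigma_0>0$ such that the following holds for every fixed $\sigma\in(0,\sigma_0]$. On complete instances with unit weights, equal setup times and share at most $\sigma$, it is NP-hard to distinguish*
$$C^{\mathrm{Opt}}\le\bigl(1+\varepsilon\sqrt{2\sigma}\bigr)C^0\qquad\text{from}\qquad C^{\mathrm{Opt}}\ge\bigl(1+(1-\varepsilon)\sqrt{2\sigma}\bigr)C^0.$$
*On the same class it is NP-hard to approximate $C^{\mathrm{Opt}}$ within $1+(1-\varepsilon)\sqrt{2\sigma}$, even if an optimal one-time schedule is given.*

*Proof.* Choose $T\ge3$ with
$$3e^{-T/2}\le\frac\varepsilon8\qquad\text{and}\qquad\frac{1-e^{-T}}{1-(T+1)e^{-T}}<1+\frac\varepsilon8.$$
Then choose $\zeta$ with $4\zeta T\le\varepsilon/8$, and then $q$. By (4), for large $N$ we have $1/2\le C^0\le1$, and the share is at most $(1+\varepsilon/8)b^2/2$.

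Given $\sigma$, take the least $N$ with $(1+\varepsilon/8)b^2/2\le\sigma$. Recall that $b$ is a constant divided by $N$. For all sufficiently small $\sigma$, this $N$ is large enough for the preceding estimates and for Lemma 4, and
$$(1-\varepsilon/8)\sqrt{2\sigma}\le b\le\sqrt{2\sigma}.$$
Lemmas 2, 3 and 4 now give the first claim.

For the second claim, apply the first with $\varepsilon/3$. If $2\sigma<1$, the quotient of the two bounds exceeds $1+(1-\varepsilon)\sqrt{2\sigma}$. By Lemma 1, the reduction can also output an optimal one-time schedule. ∎

Operations of length zero are not essential here. Adding a sufficiently small amount to every length does not increase the share, and it changes all costs by arbitrarily little.

The one-time optimum of a complete instance exceeds $C^0$ by at most $\sigma C^0$, which is negligible compared with $\sqrt{2\sigma}\,C^0$. This gives the following consequence.

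**Corollary 1.** *Assume SSEH. On complete instances, the difference between $C^{\mathrm{Opt}}$ and the one-time optimum is NP-hard to approximate within any constant factor.*

## 6 A Lower Bound without Small-Set Expansion

We finally show that the absence of an approximation scheme needs no assumption beyond $\mathrm P\ne\mathrm{NP}$.

Consider a multigraph with $m$ edges and without loops or isolated vertices. Some vertices have prescribed colors from $\{1,2,3\}$. Let $\kappa$ be the minimum number of edges with differently colored ends, over all extensions of the coloring. Dahlhaus et al. [6] reduce Max Cut to this problem by replacing each edge with a gadget of constant size. Together with the PCP theorem [2], their reduction gives an $\varepsilon_0>0$ such that estimating $\kappa$ within additive error $\varepsilon_0m$ is NP-hard.

Let $H\ge4$ be a large integer constant. By taking $H$ disjoint copies of the graph, we may assume that all degrees are at most $m/H$. Put $M=H^4m$. The constants hidden in $O(\cdot)$ below are absolute.

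**Families.** Each vertex $v$ and each edge $e$ is a family. Put $d_v=\deg(v)$, $d_e=1$ and $s(f)=d_f/H$. One more family $f_0$ has setup time zero. Thus $S=3m/H$.

**Jobs.** There are three kinds.

- The *separators* $Z_0,\dots,Z_3$. Job $Z_i$ has weight $w_iM$ and a *long* operation of length $p_iM$ in $f_0$, where
$$(p_0,\dots,p_3)=(1,1,1,4H),\qquad(w_0,\dots,w_3)=\Bigl(3,\,1+\frac1H,\,1-\frac1H,\,H\Bigr).$$
- A *link* for every edge $e$ and each end $v$ of $e$. It has weight $16$ and an operation of length $8$ in each of the families $e$ and $v$.
- A *pin* for every vertex $v$ with a prescribed color. It has an operation of length $4H\deg(v)$ in family $v$. Its ratio is $2$, $1$ or $1/2$ for color $1$, $2$ or $3$, respectively.

Add operations of length zero to make the instance complete. We call links and pins *small* jobs. Their total length and total weight are $O(Hm)$.

Let $C_Z$ be the cost of the separators alone, in index order and without setups. For $z=0,\dots,4$, define
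$$\lambda_z=\sum_{i\ge z}w_i,\qquad t_z=\sum_{i<z}p_i,\qquad\varphi_r(z)=\lambda_z+rt_z.$$
With $r(j)$ denoting the ratio of $j$, put
$$Q_0=\lambda_0S+\sum_{j\text{ small}}p(j)\min_z\varphi_{r(j)}(z)=O(H^2m).$$

**Lemma 5.** *For sufficiently large $H$,*
$$\bigl|(C^{\mathrm{Opt}}-C_Z)/M-Q_0-3m-\kappa\bigr|=O(m/H).$$

*Proof.* Consider a schedule in which the last operations of the separators appear in index order. An operation or setup is in *round* $z$ if exactly $z$ of these last operations precede it. Write $z(o)$ for the round of an operation, and $z(j)$ for the round of the last operation of $j$.

Define $Q$ as follows. A setup of $f$ in round $z$ contributes $s(f)\lambda_z$. A small job $j$ contributes
$$w(j)t_{z(j)}+\sum_{o\in j}p(o)\lambda_{z(o)}=p(j)\varphi_{r(j)}(z(j))+\sum_{o\in j}p(o)\bigl(\lambda_{z(o)}-\lambda_{z(j)}\bigr).\tag{11}$$
The cost is at least $C_Z+MQ$. If every separator ends with its long operation, the only uncounted cost is the delay of small jobs by small jobs and setups. This is $O(H^2m^2)$.

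We have $\varphi_r(z+1)-\varphi_r(z)=rp_z-w_z$. Hence $\varphi_2$, $\varphi_1$ and $\varphi_{1/2}$ have their minima at $1$, $2$ and $3$, respectively, and all their other values are larger by at least $1/H$. The function $\varphi_1$ exceeds its minimum by exactly $1/H$ at $z=1,3$, and by at least $2$ at $z=0,4$.

*Upper bound.* Take an optimal coloring. Process all operations of length zero at the start, family by family. Put the remaining operations of the links and the pin at $v$ into the round given by the color of $v$. Process each round $z\le3$ family by family, and end it with the long operation of $Z_z$.

After round $0$, a vertex family has one batch. An edge family has two batches if its ends have different colors, and one otherwise. Since $\lambda_1=H+2$,
$$Q\le Q_0+\Bigl(1+\frac2H\Bigr)(3m+\kappa)+\frac{32m}H.$$
As $\kappa\le m$ and $H^2m^2/M=m/H^2$, the upper bound follows.

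*Lower bound.* For $i<i'$ we have $w_ip_{i'}-w_{i'}p_i\ge2/H$. Completing the separators in another order therefore costs at least $C_Z+2M^2/H=C_Z+2H^3Mm$. For large $H$, this exceeds the upper bound $C_Z+O(H^2Mm)$. An optimal schedule thus uses the index order.

Every family has a setup in round $0$, because $Z_0$ has an operation in it. Let $R_f\subseteq\{1,2,3\}$ consist of the rounds among $1,2,3$ that contain an operation of $f$. Each $z\in R_f$ contains a setup of $f$, unless a batch of $f$ continues into round $z$ from an earlier round. This exception concerns at most one family per round. Since $\lambda_z\ge H$ for $z\le3$, setups contribute at least
$$\lambda_0S+\sum_{f\ne f_0}d_f|R_f|-3m/H.$$

Call a small job *good* if it ends in one of the rounds $1,2,3$ and all its operations of positive length lie in that round. For a pin, require also that this round is its color. All other small jobs are *bad*. By (11) and $w_i\ge3/4$, a bad link contributes at least $4$ more than its term in $Q_0$. A bad pin at $v$ contributes at least $4\deg(v)$ more.

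Give every vertex $v$ without a prescribed color some color in $R_v$, or any color if $R_v$ is empty. Distribute $\sum_{f\neq f_0}d_f|R_f|$ and the extra contributions of bad jobs over the edges. Edge $e=\{u,v\}$ receives $|R_e|+|R_u|+|R_v|$, plus $4$ for each of its bad links and for each bad pin at one of its ends.

If one of these jobs is bad, $e$ receives at least $4$. Otherwise $R_e$ meets both $R_u$ and $R_v$, and these sets contain the colors of $u$ and $v$. Then $e$ receives at least $3$, with equality only if the two colors agree. Hence $Q\ge Q_0+3m+\kappa-3m/H$. ∎

**Theorem 4.** *For every $\sigma>0$ there is an $\varepsilon>0$ such that approximating $C^{\mathrm{Opt}}$ within $1+\varepsilon$ is NP-hard on complete instances of share at most $\sigma$. This holds even if every job has at most two operations of positive length and an optimal one-time schedule is given.*

*Proof.* We have $W=O(HM)$ and $C^0\ge4H^2M^2$, so the share is $O(H^{-6})$. Moreover, $C^{\mathrm{Opt}}=O(H^2M^2)=O(H^6Mm)$. The numbers $C_Z$ and $Q_0$ can be computed in polynomial time.

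By Lemma 5, a $(1+\varepsilon)$-approximation determines $\kappa$ up to an error of $O(m/H+\varepsilon H^6m)$. Choose first $H$ large and then $\varepsilon$ small, so that the share is at most $\sigma$ and the error is below $\varepsilon_0m$. Lemma 1 supplies the one-time schedule. ∎

## 7 Future Work

Under SSEH, Theorems 1 and 3 agree in the leading error term as $\sigma\to0$. They do not determine the best factor for a fixed share, or for complete instances of arbitrary share. It also remains open whether the constant $\sqrt2$ can be shown optimal assuming only $\mathrm P\ne\mathrm{NP}$. Finally, the jobs in Theorem 3 have many operations of positive length, and bounding their number may allow a smaller constant.
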